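\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S^{d-1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\Qa}{Q_{\mathrm{ap}}}
\newcommand{\Qe}{Q_{\mathrm{ex}}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Near-optimal exact sampling from the Bingham and\\ Fisher--Bingham distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact sampler for the Fisher--Bingham distribution $p(x)\propto\exp(x^\top Ax+b^\top x)$ on $\Sp$ whose expected number of proposals is bounded by an absolute constant. In an eigenbasis of $A$, each sample costs $O(d)$. The best previous bound uniform in $A$ was $O(\sqrt d)$ proposals and $O(d^{3/2})$ time, and it required $b=0$. Our proposals are the points where a random ellipse meets the sphere.

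For the Bingham distribution ($b=0$) we also avoid diagonalization, and determine up to logarithmic factors how many matrix--vector products exact and approximate sampling require. When the spectrum lies in a given interval of length $\Delta$, exact sampling has a sharp threshold. For fixed $\delta>0$, polylogarithmically many products suffice at $\Delta=(\frac12-\delta)d$, while $\Omega(d)$ are necessary at $\Delta=(\frac12+\delta)d$. In the second case approximate sampling takes only $\widetilde\Theta(\sqrt d)$ products.
\end{abstract}

\section{Introduction}

For few families of distributions is the cost of sampling understood from both above and below, especially outside the log-concave setting. This paper studies that cost for a basic non-log-concave family. For $d\ge2$, a symmetric matrix $A\in\R^{d\times d}$ and $b\in\R^d$, the \emph{Fisher--Bingham distribution} has density
\[
p(x)\propto\exp(x^\top Ax+b^\top x)
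\]
with respect to surface measure $dS$ on the unit sphere $\Sp$. The case $b=0$ is the \emph{Bingham distribution}.

Ge, Lee, Lu and Risteski \cite{GLLR} showed that the Bingham distribution can be sampled exactly in expected time $\operatorname{poly}(d,\la_{\max}(A)-\la_{\min}(A))$. Power \cite{Pow} removed the dependence on $A$, obtaining $O(d^{3/2})$ time per sample in an eigenbasis. He asked whether a similar guarantee is possible when $b\ne0$. Our first theorem answers this question and gives the optimal dependence on $d$.

\begin{thm}\label{t:main}
Let $A$ be diagonal and let $b\in\R^d$. After a one-time setup costing $O(d\log(d+\|b\|))$, Algorithm~\ref{a:main} returns an exact sample from $p(x)\propto\exp(x^\top Ax+b^\top x)$ using $O(1)$ proposals and $O(d)$ time in expectation. All implied constants are absolute.
\end{thm}

A general $A$ can be diagonalized first, as in \cite{GLLR,Pow}, but this step then dominates the cost. We therefore also consider Bingham samplers that access $A$ only through products $v\mapsto Av$. The sampler is given an interval of length $\Delta>0$, and $A$ is \emph{admissible} if its spectrum lies in that interval. Define $\ka>1$ by
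\begin{equation}\label{e:kappa}
(\ka+d-1)(1-1/\ka)=2\Delta,
\end{equation}
and set
\[
\Qa=\min\{d,\sqrt\ka\},\qquad \Qe=\min\{d,\ \sqrt\ka+\ka^{3/2}/\sqrt d\}.
\]

\begin{thm}\label{t:mv}
There is an absolute constant $c>0$ such that the following hold for the Bingham distribution, for all $d\ge2$ and $\Delta>0$.
\begin{enumerate}
\item[(a)] An exact sample can be drawn with $O(\Qe\log^3d)$ products in expectation.
\item[(b)] For $0<\ep\le\frac14$, a sample with total variation error $\ep$ can be drawn with $O(\Qa\log^3(d/\ep))$ products.
\item[(c)] Any sampler with total variation error at most $\frac14$ on all admissible matrices uses at least $c\Qa-1$ products in expectation on one of them.
\item[(d)] Any sampler that is exact on all admissible matrices uses at least $c\Qe-1$ products in expectation on one of them.
\end{enumerate}
In (a) for $\ka\le d$, and in (b) for $\ka\le d^2$, the remaining arithmetic is $O(d)$ times the stated bound.
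\end{thm}

In terms of $u=2\Delta-d$, the orders of magnitude are as follows.
\[
\begin{array}{c|cccc}
&u\le-\sqrt d&|u|\le\sqrt d&\sqrt d\le u\le d&u\ge d\\\hline
\Qa&\sqrt{d/|u|}&d^{1/4}&\sqrt u&\min\{d,\sqrt u\}\\
\Qe&\sqrt{d/|u|}&d^{1/4}&u^{3/2}/\sqrt d&d
\end{array}
\]
Exactness thus costs only logarithmic factors up to and including a window of width $\sqrt d$ around $\Delta=d/2$. Past that window a polynomial gap opens.

\subsection{Related work}

We begin with samplers on the sphere, and then turn to the matrix--vector model and the origins of our techniques.

The sampler of \cite{GLLR} proposes from a polynomial approximation of $p$. Its acceptance probability is constant, but the degree of the polynomial grows with the spectral range. Kent, Ganeiber and Mardia \cite{KGM} propose a normalized Gaussian vector, tuned so that the Gaussian has expected squared norm $1$. We use the same tuning. Power \cite{Pow} proved that their acceptance probability is at least $0.759/\sqrt d$ when $b=0$, and that this order is sharp for their proposal. For $A=0$, the Ulrich--Wood sampler is uniformly efficient \cite{Pow2}. When both terms are present, Jiang \cite{Jia} proves polynomial mixing of a Metropolis chain from a warm start, provided $2(\la_{\max}-\la_{\min})+\|b\|<d-2$.

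For a Gaussian with condition number $\ka$, approximate sampling takes $\widetilde\Theta(\min\{d,\sqrt\ka\})$ products. See Chewi et al.\ \cite{CDLLN}, and Zhou and Suzuki \cite{ZS} for sharper lower bounds. Parts (b) and (c) of Theorem~\ref{t:mv} are spherical counterparts of these results, and like them they use polynomial approximation and Wishart matrices. The fact that a Wishart matrix keeps an independent Wishart block after adaptive queries is due to Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}.

Lemma~\ref{l:rice} is a case of Rice's formula \cite{Ric}. Intersections with random subspaces have been used to sample from manifolds \cite{BM}, and Gaussian ellipses appear in elliptical slice sampling \cite{MAM} and in Kane's bound on Gaussian surface area \cite{Kan}. The tilt in Lemma~\ref{l:tilt} is modelled on the exponential inequalities of Bobkov and G\"otze \cite{BG}. Making a sampler exact by a rare, expensive correction step is also a known device; see \cite{GLMP}. The new ingredients here are a mixture of ellipses with constant acceptance probability, a spectral test that makes such a correction possible, and a lower bound showing that the cost of this test is unavoidable.

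\subsection{Application to rank-1 matrix inference}

Suppose we observe $Y=xx^\top+N$, where $x\in\Sp$ and $N$ has independent $\mathcal N(0,\gamma^2)$ entries. A uniform prior on $x$ was treated in \cite{GLLR}. Under the prior $\propto\exp(b^\top x)$, which can encode a noisy direct measurement of $x$, the posterior is Fisher--Bingham with $A=(Y+Y^\top)/(2\gamma^2)$. Theorem~\ref{t:main} samples it exactly for every $\gamma$ and $b$.

Now take $b=0$. With probability at least $1-e^{-d/2}$ we have $\|N\|\le3\gamma\sqrt d$, and on this event we may take $\Delta=2(1+3\gamma\sqrt d)/\gamma^2$. If $\gamma\ge25/\sqrt d$, then $\Delta\le d/4$. Theorem~\ref{t:mv} then gives an exact posterior sample in expected time $O(d^2\log^3d)$, nearly linear in the size of $Y$. For any $\gamma=\Omega(1/\sqrt d)$, it gives an approximate sample with $\widetilde O(\sqrt d)$ products.

\section{Algorithm based on random ellipses}\label{s:ell}

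We use the real model of computation. Arithmetic, elementary functions, and uniform or Gaussian variates have unit cost, and a diagonalization is charged $O(d^3)$. Algorithm~\ref{a:main} needs no root-finding oracle, because it solves no equation of degree above four exactly.

Write $\varphi_{m,C}$ for the density of $\mathcal N(m,C)$. To a pair $(m,C)$ with $C\succ0$ we attach
\[
w(x)=x^\top Cx,\qquad \sigma^2=\Tr C^2+m^\top Cm .
\]
Note that $\|C\|\le\sigma$. Call the pair \emph{balanced} if
\[
\bigl|\Tr C+\|m\|^2-1\bigr|\le\sigma/10 .
\]
For an integer $j\ge0$ put $s_j=j/\sigma$, and define $M_j,m_j,C_j$ by
\begin{equation}\label{e:tilt}
M_j\,\varphi_{m_j,C_j}(y)=\varphi_{m,C}(y)\exp\Bigl(\tfrac{s_j}2(\|y\|^2-1)-s_j^2w(y)\Bigr),\qquad y\in\R^d.
\end{equation}
Explicit formulas appear in the proof of Lemma~\ref{l:tilt}.

The subroutine $\textsc{Ellipse}(m,C)$ draws independent $U,V\sim\mathcal N(0,C)$ and forms
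\[
Y(\theta)=m+U\cos\theta+V\sin\theta,\qquad\theta\in[0,2\pi).
\]
Almost surely, $\|Y(\theta)\|^2-1$ is a nonzero trigonometric polynomial of degree at most two. It has at most four zeros, which are found by solving a quartic in $\tan(\theta/2)$. The subroutine returns each corresponding point $Y(\theta)$ with probability $1/4$, and otherwise fails. The \emph{output density} of a procedure that may fail is understood to have total mass equal to its success probability.

\begin{algorithm}[h!]
\caption{Exact sampler for the Fisher--Bingham distribution}\label{a:main}
\begin{algorithmic}[1]
\Require Diagonal matrix $A$, vector $b$
\Ensure $x\sim p(x)\propto\exp(x^\top Ax+b^\top x)$ on $\Sp$
\State Find a balanced pair $(m,C)$ with $C$ diagonal and $p\propto\varphi_{m,C}$ on $\Sp$ (Lemma~\ref{l:setup});
\Loop
\State Draw $j\ge0$ with probability $\omega_j=(j+1)^2(2/3)^j/45$;
\If{$\textsc{Ellipse}(m_j,C_j)$ returns a point $x$ with $\lfloor\sigma/\sqrt{w(x)}\rfloor=j$}
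\State \Return $x$ with probability
$\displaystyle (3/2)^jM_j\cdot e^{s_j^2w(x)-1}\cdot\frac{\sigma}{(j+1)^2\sqrt{2x^\top C_jx}}$;
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The proof of Theorem~\ref{t:main} has three steps.
\begin{enumerate}
\item We write $p$ as the restriction of a balanced Gaussian to the sphere.
\item We show that \textsc{Ellipse} produces this restriction with an extra weight $\sqrt{w(x)}$, and that the restriction has mass $\Omega(1/\sigma)$.
\item We remove the weight by rejection. The tilted Gaussians cover the points where $w(x)\ll\sigma^2$, at which direct rejection would be expensive.
\end{enumerate}

\paragraph{Choice of Gaussian.} Adding a multiple of $I$ to $A$ does not change $p$, and we use this freedom to balance the pair.

\begin{lem}\label{l:setup}
Line 1 of Algorithm~\ref{a:main} can be carried out in time $O(d\log(d+\|b\|))$.
\end{lem}
\begin{proof}
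For $t>0$ let $c_i=1/(t+2\la_{\max}(A)-2A_{ii})$, $C=\diag(c_i)$ and $m=Cb$. Then $p\propto\varphi_{m,C}$ on the sphere. The function
\[
F(t)=\Tr C+\|m\|^2=\sum_i(c_i+c_i^2b_i^2)
\]
is decreasing, with $F(1)\ge1\ge F(d+\|b\|)$. Let $t_*$ solve $F(t_*)=1$. Bisection finds $t\in[t_*,t_*+1/50]$ in the stated time.

Write $\sigma_t$ for the value of $\sigma$ at $t$. We have $\sigma_t^2\le\|C\|F(t)\le1$. For $t'\in[t_*,t]$ we have $c_i(t')\le1.02\,c_i(t)$, so $|F'(t')|\le2\sigma_{t'}^2\le2(1.02)^3\sigma_t^2$. Hence $|F(t)-1|\le\sigma_t/10$.
\end{proof}

\paragraph{Intersections with the sphere.} Call $\theta$ a \emph{crossing} if $\|Y(\theta)\|=1$.

\begin{lem}\label{l:rice}
For any $m$, any $C\succ0$ and any measurable $h\ge0$,
\[
\E\sum_{\text{crossings }\theta}h(Y(\theta))=\sqrt{8\pi}\int_{\Sp}h\,\varphi_{m,C}\sqrt w\,dS .
\]
Thus $\textsc{Ellipse}(m,C)$ has output density $\sqrt{\pi/2}\,\varphi_{m,C}\sqrt w$.
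\end{lem}
\begin{proof}
Map $(\theta,x,z)\in[0,2\pi)\times\Sp\times\R^d$ to
\[
(U,V)=\bigl((x-m)\cos\theta-z\sin\theta,\ (x-m)\sin\theta+z\cos\theta\bigr).
\]
The preimages of $(U,V)$ correspond to its crossings, with $x=Y(\theta)$ and $z=Y'(\theta)$. Up to a rotation of $\R^{2d}$, the derivative is the inclusion on $x^\perp\times\R^d$ and sends $\partial_\theta$ to $(-z,x-m)$. The Jacobian is therefore $|x^\top z|$. The density of $(U,V)$ at the image point is $\varphi_{m,C}(x)\varphi_{0,C}(z)$. Now apply the area formula, using $\int|x^\top z|\varphi_{0,C}(z)\,dz=\sqrt{2w(x)/\pi}$.
\end{proof}

\begin{lem}\label{l:mass}
There is an absolute constant $c_0>0$ such that $\int_{\Sp}\varphi_{m,C}\,dS\ge c_0/\sigma$ for every balanced pair.
\end{lem}
\begin{proof}
Let $Z=\|Y(0)\|^2-1$. Its variance is $2\Tr C^2+4m^\top Cm\ge2\sigma^2$, so $|\E Z|\le\|Z\|_2/14$. A polynomial of degree two in Gaussian variables satisfies $\|Z\|_4\le3\|Z\|_2$ by hypercontractivity \cite[Chapter 5]{Jan}. By H\"older's inequality, $\E|Z|\ge\|Z\|_2^3/\|Z\|_4^2\ge\|Z\|_2/9$. Hence the positive and negative parts of $Z$ each have mean at least $\frac12(\frac19-\frac1{14})\|Z\|_2\ge\|Z\|_2/51$. By Cauchy--Schwarz, each sign of $Z$ has probability at least $a=51^{-2}$.

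The points $Y(0)$ and $Y(\pi/2)$ are independent with the same law, so a crossing exists with probability at least $2a^2$. Also,
\[
\max_\theta w(Y(\theta))\le2\bigl(w(m)+w(U)+w(V)\bigr),
\]
and the right side has mean at most $4\sigma^2$. By Markov's inequality, with probability at least $a^2$ there is a crossing at which $\sqrt w\le2\sigma/a$. Lemma~\ref{l:rice} with $h=w^{-1/2}$ gives $\sqrt{8\pi}\int\varphi_{m,C}\,dS\ge a^3/(2\sigma)$.
\end{proof}

\paragraph{Removing the weight.} The $j$th tilt has exponentially small mass, while its covariance shrinks by only a polynomial factor.

\begin{lem}\label{l:tilt}
For a balanced pair and every $j\ge0$, we have $M_j\le(2/3)^j$ and $C_j\succeq C/(2(j+1)^2)$.
\end{lem}
\begin{proof}
The case $j=0$ is trivial, so let $j\ge1$ and $s=s_j$. Work in a basis where $C=\diag(c_i)$, and write $m=(\mu_1,\dots,\mu_d)$. Put $z_i=sc_i\in(0,j]$ and $u_i=1-z_i+2z_i^2\in[7/8,2j^2]$. Completing the square gives $C_j=\diag(c_i/u_i)$, which proves the second claim. It also gives $m_j=(\mu_i/u_i)_i$ and
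\[
-2\log M_j=s+\sum_i\Bigl(\log u_i+s\mu_i^2\,\frac{2z_i-1}{u_i}\Bigr).
\]
We have $\log u_i\ge1-1/u_i=sc_i(2z_i-1)/u_i$, and balance gives $1\ge\sum_i(c_i+\mu_i^2)-\sigma/10$. Therefore
\[
-2\log M_j\ge-\frac j{10}+s\sum_i(c_i+\mu_i^2)\frac{z_i+2z_i^2}{1-z_i+2z_i^2}.
\]
The last fraction is at least $\min\{z_i,1\}\ge c_i/\sigma$. Since $\sum_ic_i(c_i+\mu_i^2)=\sigma^2$, the right side is at least $0.9j$. Finally, $e^{-0.45}<2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The $\omega_j$ sum to $1$. The sets $S_j=\{x\in\Sp:\lfloor\sigma/\sqrt{w(x)}\rfloor=j\}$ partition the sphere. On $S_j$ we have $s_j^2w\le1$ and $\sqrt w>\sigma/(j+1)$. By Lemma~\ref{l:tilt}, each of the three factors in the acceptance probability is then at most $1$.

By Lemma~\ref{l:rice} and \eqref{e:tilt}, $\textsc{Ellipse}(m_j,C_j)$ has output density
\[
\sqrt{\pi/2}\;M_j^{-1}\varphi_{m,C}(x)\,e^{-s_j^2w(x)}\sqrt{x^\top C_jx}.
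\]
Multiplying by $\omega_j$ and by the acceptance probability cancels all dependence on $j$. One pass through the loop therefore has output density
\begin{equation}\label{e:psi}
\psi(x)=\frac{\sqrt\pi}{90e}\,\sigma\,\varphi_{m,C}(x).
\end{equation}
This is proportional to $p$. By Lemma~\ref{l:mass}, its mass is at least the absolute constant $\alpha=\sqrt\pi c_0/(90e)$. Drawing $j$ by sequential search takes $O(1)$ expected time, and the rest of a pass takes $O(d)$.
\end{proof}

The same computation gives a tail bound that we use below. For any balanced pair, let $\tilde p$ be the probability density on $\Sp$ proportional to $\varphi_{m,C}$. A pass outputs a point of $S_j$ with probability at most $\omega_j$. Hence, for integers $J\ge1$,
\begin{equation}\label{e:tail}
\tilde p\bigl(\sqrt w\le\sigma/J\bigr)\le\alpha^{-1}\sum_{j\ge J}\omega_j=O(e^{-J/3}).
\end{equation}

\section{Algorithms based on matrix--vector products}\label{s:mv}

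From now on $b=0$. Shift $A$ so that the given interval is $[-\Delta,0]$, and put $B=-2A$ and $L=2\Delta$. Then $p(x)\propto\exp(-x^\top Bx/2)$, and admissibility means $0\preceq B\preceq LI$. Set
\[
R=\ka+d-1,\qquad t_0=R/\ka,\qquad\tau=t_0/4.
\]
Equation \eqref{e:kappa} gives
\begin{equation}\label{e:ids}
L=R-t_0=(\ka-1)t_0,\qquad\frac1{t_0}+\frac{d-1}{t_0+L}=1,\qquad L-d=\ka-1-t_0\le\ka-2.
\end{equation}

With $d$ products we can read $B$ and apply Theorem~\ref{t:main}. So we may assume $\ka\le d$ for part (a) of Theorem~\ref{t:mv}, and $\ka\le d^2$ for part (b). The argument again has three steps.
\begin{enumerate}
\item We replace $(B+tI)^{-1/2}$ by a polynomial in $B$, so that \textsc{Ellipse} can be run with products.
\item We find a suitable shift $t$ with high probability. This is enough for (b).
\item For (a), we show that a randomized test suppresses unsuitable shifts so strongly that a rare correction step can cancel their effect.
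\end{enumerate}

\paragraph{Polynomial proposal.} Let $\eta=1/(2000R)$. Lemma~\ref{l:poly} provides a polynomial $f$ of degree $O(\sqrt\ka\log d)$ with
\begin{equation}\label{e:f}
f(\mu)^2\ge\frac{1-\eta}{\max\{\mu,\tau\}}\quad(\mu\le2R),\qquad f(\mu)^2\le\frac{1+\eta}\mu\quad(\tau\le\mu\le2R).
\end{equation}
For $t\in[d-L,d]$ let $H=B+tI$, so that $H\preceq2RI$. Let $C=f(H)^2\succ0$, and let $w$ and $\sigma$ refer to the pair $(0,C)$. Call $t$ \emph{valid} if $\la_{\min}(H)\ge\tau$. For valid $t$, \eqref{e:f} gives $\|C^{-1}-H\|\le1$.

The procedure $\textsc{Propose}(t,w_0)$ runs $\textsc{Ellipse}(0,C)$ with $U=f(H)g_1$ and $V=f(H)g_2$, where $g_1,g_2$ are independent standard Gaussian vectors. A returned point has the form $x=f(H)g$ with $g=g_1\cos\theta+g_2\sin\theta$, so we know $x^\top C^{-1}x=\|g\|^2$. The procedure keeps $x$ with probability
\[
\min\bigl\{1,\sqrt{w_0/w(x)}\bigr\}\cdot\min\bigl\{1,e^{(\|g\|^2-x^\top Hx-1)/2}\bigr\}.
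\]
This takes three applications of $f(H)$ and one more product. By Lemma~\ref{l:rice}, the output density is
\begin{equation}\label{e:nu}
\nu(x)=\sqrt{\frac{\pi\min\{w(x),w_0\}}{2\det(2\pi C)}}\ \min\bigl\{e^{-x^\top C^{-1}x/2},\ e^{-(x^\top Hx+1)/2}\bigr\}.
\end{equation}
For valid $t$, the second exponential is the smaller one, and it is at least $e^{-1}$ times the first. In that case
\begin{equation}\label{e:valid}
\nu\propto p\,\sqrt{\min\{w,w_0\}}\qquad\text{and}\qquad\nu\ge e^{-1}\varphi_{0,C}\sqrt{\min\{w,w_0\}}.
\end{equation}

\paragraph{Finding the shift.} Let $\la_i$ be the eigenvalues of $B$, and let $t_*>-\la_{\min}(B)$ solve $\sum_i(\la_i+t_*)^{-1}=1$. Put $c_i=(\la_i+t_*)^{-1}$ and $\sigma_*^2=\sum_ic_i^2\le1$.

\begin{lem}\label{l:star}
We have $t_*\in[d-L,d]$, $\ \frac1{2R}\le c_i\le\frac1{t_0}$, and $\sigma_*^2\le 2/d+\ka^2/d^2$.
\end{lem}
\begin{proof}
Each $c_i$ is at least $c_-=1/(L+t_*)>0$, and $c_it_*\le1$. Summing these inequalities over $i$ gives $d-L\le t_*\le d$, and hence $1/(2R)\le c_-\le1/d$. The decreasing function $z\mapsto1/z+(d-1)/(z+L)$ equals $1$ at $t_0$ and is at most $1$ at $1/c_{\max}$. Thus $c_{\max}\le1/t_0\le\ka/d$. Finally,
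\[
\sigma_*^2=c_-+\sum_ic_i(c_i-c_-)\le\frac1d+c_{\max}\frac{L-d+t_*}{L+t_*}\le\frac1d+\frac{c_{\max}\ka+1}d.\qedhere
\]
\end{proof}

Call $t$ \emph{good} if $\la_{\min}(H)\ge2\tau$, the pair $(0,C)$ is balanced, and $\sigma\le2\sigma_*$.

\begin{lem}\label{l:tune}
For $0<\ep'\le1/2$, using $O(\log d\cdot\log(d/\ep'))$ applications of matrices $f(B+tI)$, one can find $t\in[d-L,d]$ that is good with probability at least $1-\ep'$.
\end{lem}
\begin{proof}
Put $\xi=1/(100\sigma_*)$ and $y_i=\xi c_i$, so that $10\eta\le y_i\le1/100$. Let $\tilde c_i=f(\la_i+t)^2$ be the eigenvalues of $C$. If $t\le t_*-\xi$, then $\max\{\la_i+t,\tau\}\le(1-y_i)/c_i$, and \eqref{e:f} gives $\tilde c_i\ge c_i(1+y_i/2)$. If $t\ge t_*+\xi$, it gives $\tilde c_i\le(1+\eta)c_i/(1+y_i)\le c_i(1-y_i/2)$. In both cases
\[
|\Tr C-1|=\|\tilde c-c\|_1\ge\sigma_*/200,\qquad\text{so}\qquad\sigma\le\sigma_*+\|\tilde c-c\|_1\le201\,|\Tr C-1|.
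\]
For standard Gaussian $g$, the variable $\|f(H)g\|^2$ has mean $\Tr C$ and variance $2\sigma^2$. Suppose $|t-t_*|\ge\xi$. By Chebyshev's inequality, comparing an average of $O(1)$ copies with $1$ gives the sign of $t_*-t$ with probability at least $3/4$.

Bisect $[d-L,d]$ down to length $1/100\le\xi$. This takes $O(\log d)$ steps, and we decide each by a majority of $O(\log(d/\ep'))$ comparisons. With probability at least $1-\ep'$, the left endpoint stays at most $t_*+\xi$ and the right endpoint at least $t_*-\xi$. Any $t$ in the final interval then has $|t-t_*|\le2\xi$.

For such $t$ we have $c_i(\la_i+t)\in[1-2y_i,1+2y_i]$. Hence $\la_i+t\ge0.98t_0\ge2\tau$, and $|\tilde c_i-c_i|\le3y_ic_i$. It follows that $|\Tr C-1|\le0.03\sigma_*$ and $|\sigma-\sigma_*|\le0.03\sigma_*$, so $t$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mv}(b)]
Find $t$ by Lemma~\ref{l:tune} with $\ep'=\ep/4$. The variable $\|Cg\|^2$ has mean $\sigma^2$ and variance at most $2\sigma^4$. A median of means of $O(\log(1/\ep))$ copies therefore gives $\hat\sigma\in[\sigma/2,2\sigma]$ with probability at least $1-\ep/4$. Assume both steps succeed.

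Choose $J=O(\log(1/\ep))$ so that the bound \eqref{e:tail} is at most $\ep/12$. Set $\sqrt{w_0}=\hat\sigma/(2J)\in[\sigma/(4J),\sigma/J]$. Since $\|C^{-1}-H\|\le1$, we have $p\le e\tilde p$, so $p(w<w_0)\le\ep/4$. By \eqref{e:valid}, a point returned by $\textsc{Propose}(t,w_0)$ has law within $\ep/4$ of $p$.

By \eqref{e:valid} and Lemma~\ref{l:mass}, each call succeeds with probability at least $e^{-1}\sqrt{w_0}\,\tilde p(w\ge w_0)\,c_0/\sigma=\Omega(1/J)$. Make $O(J\log(1/\ep))$ calls, so that all fail with probability at most $\ep/4$. Output the first returned point, or an arbitrary point if there is none. The four errors add up to $\ep$, and we have used $O(\log^2(d/\ep))$ applications of $f$.
\end{proof}

\paragraph{Correcting an invalid shift.} Now let $\ka\le d$, so that $R\le2d$, and fix $w_0=1/(4R)$. For valid $t$ we have $w\ge w_0$ everywhere, so $\nu$ is exactly proportional to $p$. The difficulty is that we do not know whether $t$ is valid.

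Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil2\ka^{3/2}/\sqrt d+K_0\sqrt\ka\log d\rceil$, where $K_0$ is a large absolute constant. Put
\[
r(\mu)=d^{-1/2}\,T_\ell\Bigl(1+\frac{2\tau-\mu}{2R}\Bigr).
\]
The procedure $\textsc{Test}(t)$ draws a fresh $g\sim\mathcal N(0,I)$ and passes with probability $\exp(-\|r(H)g\|^2/2)$. It uses $\ell$ products, and its overall probability of passing is
\[
\zeta=\det(I+r(H)^2)^{-1/2}.
\]

\begin{lem}\label{l:dom}
If $t$ is good, then $\zeta\ge1/2$. If $t\in[d-L,d]$ is invalid, then $\zeta\nu(x)\le\alpha d^{-3}p(x)$ for all $x\in\Sp$.
\end{lem}
\begin{proof}
For good $t$ the spectrum of $H$ lies in $[2\tau,2R]$, where $r^2\le1/d$. So $\zeta\ge(1+1/d)^{-d/2}\ge1/2$.

Let $t$ be invalid, and put $s=2\tau-\la_{\min}(H)$. Then $\tau<s\le2\tau+L-d\le\ka$ by \eqref{e:ids}. The spectrum of $H+sI$ lies in $[2\tau,L+2\tau]\subseteq[2\tau,R]$. Let $\Sigma=(H+sI)^{-1}$. The output density of $\textsc{Ellipse}(0,\Sigma)$ has mass at most $1$, and $\Sigma\succeq I/R$. Hence $\int\varphi_{0,\Sigma}\,dS\le\sqrt R$, which means that $\varphi_{0,\Sigma}\le\sqrt R\,p$ on the sphere. Writing $\mu_i$ for the eigenvalues of $H$, we obtain from \eqref{e:nu}
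\[
\nu(x)\le\frac{e^{-x^\top Hx/2}}{\sqrt{\det(2\pi C)}}\le\sqrt R\,e^{s/2}\prod_{i=1}^d\bigl[(\mu_i+s)f(\mu_i)^2\bigr]^{-1/2}\,p(x).
\]

Each bracket is at least $(1-\eta)e^{s/R}$, by \eqref{e:f} and the following two cases. If $\mu_i\ge\tau$, then $(\mu_i+s)/\mu_i\ge e^{s/(\mu_i+s)}\ge e^{s/R}$. If $\mu_i<\tau$, then $(\mu_i+s)/\tau\ge2\ge e^{s/R}$, because $s/R\le\ka/R\le2/3$. Since $(1-\eta)^{-d/2}\le2$ and $1-d/R\le\ka/d$, it follows that
\[
\nu\le2\sqrt R\,e^{s\ka/(2d)}\,p .
\]

On the other hand, the Chebyshev estimate \eqref{e:cheb} gives
\[
\zeta\le\frac1{r(\la_{\min}(H))}\le2\sqrt d\,\exp\Bigl(-\frac\ell2\sqrt{\frac s{2R}}\Bigr)\le2\sqrt d\;e^{-s\ka/(2d)}\,d^{-K_0/6}.
\]
In the last step we used $2R\le4d$ and $s\le\ka$ for the first term of $\ell$, and $s/(2R)\ge1/(8\ka)$ for the second. Multiplying the two bounds gives $\zeta\nu\le6d^{1-K_0/6}p$. As $d\ge2$, this suffices for large $K_0$.
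\end{proof}

\begin{algorithm}[h!]
\caption{Exact Bingham sampler from matrix--vector products}\label{a:mv}
\begin{algorithmic}[1]
\Require Products with $B$, where $0\preceq B\preceq LI$ and $\ka\le d$
\Ensure $x\sim p(x)\propto\exp(-x^\top Bx/2)$ on $\Sp$
\Loop
\State Find $t$ by Lemma~\ref{l:tune} with $\ep'=1/d$;
\For{$\lceil1+\ka/\sqrt d\rceil$ trials}
\If{a coin with heads probability $\delta=d^{-3}$ shows tails}
\State Run $\textsc{Propose}(t,1/(4R))$; if it gives $x$, run $\textsc{Test}(t)$ and \Return $x$ if it passes;
\Else
\State Read $B$ with $d$ products and diagonalize it;
\If{$t$ is invalid}
\State Set up Algorithm~\ref{a:main} and run one pass; let $\psi$ be its output density \eqref{e:psi};
\State If the pass gives $x$, \Return $x$ with probability $1-\dfrac{(1-\delta)\zeta\nu(x)}{\delta\psi(x)}$;
\EndIf
\EndIf
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:mv}(a)]
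We use Algorithm~\ref{a:mv}. Once $B$ is diagonalized, $\zeta$, $\nu(x)$ and $\psi(x)$ are given by explicit formulas. Since $\psi\ge\alpha p$, Lemma~\ref{l:dom} shows that the last acceptance probability lies in $[0,1]$.

Given $t$, a trial has output density $(1-\delta)\zeta\nu$ if $t$ is valid. If $t$ is invalid, it has output density
\[
(1-\delta)\zeta\nu+\bigl(\delta\psi-(1-\delta)\zeta\nu\bigr)=\delta\psi .
\]
Both are multiples of $p$, so the returned point has law exactly $p$.

Suppose $t$ is good. By \eqref{e:valid} and Lemmas~\ref{l:mass}, \ref{l:star} and \ref{l:dom}, a trial succeeds with probability $\Omega(1/(\sigma_*\sqrt d))=\Omega(1/(1+\ka/\sqrt d))$. So each iteration of the outer loop succeeds with constant probability, and it is enough to bound the expected cost of one iteration.

Finding $t$ takes $O(\sqrt\ka\log^3d)$ products, and the proposals take $O((1+\ka/\sqrt d)\sqrt\ka\log d)$. If $t$ is good, each test ends the algorithm with probability at least $1/2$, so at most two tests are run on average. Otherwise $O(\sqrt d)$ tests are run, but this has probability at most $1/d$. Tests therefore cost $O(\ell)$ products in expectation. Finally, the heads branch takes $d$ products and $O(d^3)$ operations, which contributes $O(1)$ per trial in expectation.
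\end{proof}

\section{Lower bounds}\label{s:lb}

We keep the notation of \eqref{e:ids}. Let $\mathcal W(n,N)$ be the law of $GG^\top$, where $G$ is an $n\times N$ standard Gaussian matrix. Both lower bounds hide a Wishart block inside $B$. For (c), a sample reveals whether the block is singular. For (d), the unexplored part of the block has an unusually small eigenvalue with a probability that an exact sampler cannot ignore.

\paragraph{What the products reveal.} The next lemma is a rectangular form of the decomposition in \cite{BHSW}.

\begin{lem}\label{l:query}
Suppose an algorithm makes $q<\min\{n,N\}$ adaptive products with $W\sim\mathcal W(n,N)$. There are variables $\xi_i\sim\chi^2_{N-i+1}$ and $z_i\sim\mathcal N(0,I_{n-i})$ for $i\le q$, and $W'\sim\mathcal W(n-q,N-q)$, independent of each other and of the algorithm's random seed, with these properties. The transcript is a function, not depending on $N$, of the seed and $(\xi_i,z_i)_{i\le q}$. Moreover, $\la_{\min}(W)\le\la_{\min}(W')$.
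\end{lem}
\begin{proof}
Fix the seed. By rotation invariance we may take the first query to be $e_1$. Let $g^\top$ be the first row of $G$, and let $G_2$ consist of the other rows. Then $\xi_1=\|g\|^2$, $z_1=G_2g/\|g\|$ and $W_1=G_2(I-gg^\top/\xi_1)G_2^\top$ are independent, with $W_1\sim\mathcal W(n-1,N-1)$. We have
\[
W=vv^\top+\diag(0,W_1),\qquad v=(\sqrt{\xi_1},z_1).
\]
The first answer is determined by $v$. Given $v$, each later product with $W$ can be simulated by one product with $W_1$. Every unit $y\in\R^{n-1}$ extends to a vector $(y_0,y)\perp v$, which shows that $\la_{\min}(W)\le\la_{\min}(W_1)$. Now use induction on $q$.
\end{proof}

Let $n\ge12$, $2\le k\le n-2$ and $W\sim\mathcal W(n,n\pm k)$. By Lemma~\ref{l:known} and Markov's inequality, there is an absolute constant $K\ge15$ such that with probability at least $0.99$,
\[
\|W\|\le Kn,\qquad\Tr W^+\le Kn/k,\qquad\text{and, for the plus sign,}\quad\la_{\min}(W)\ge k^2/(Kn).
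\]
Here $W^+$ is the pseudoinverse. We call such $W$ \emph{typical}. We scale the block by $a=L/(Kn)$, so that $aW\preceq LI$ for typical $W$.

\paragraph{What a sample reveals.} Under the uniform measure on $\Sp$, the squared norms of complementary orthogonal blocks have a Dirichlet law, and the directions of the blocks are uniform and independent of these norms. In particular, the first $n$ coordinates have density $\propto(1-\|y\|^2)^{(d-n-2)/2}$ on the unit ball. We use the following two facts.

\begin{lem}\label{l:rad}
(i) Let $y$ have density $\propto e^{-y^\top My/2}h(\|y\|^2)$, where $M\succ0$ and $h\ge0$ is nonincreasing. Then $\E\|y\|^2\le\Tr M^{-1}$.

(ii) Let $x\sim p$. Suppose $B$ acts as $\la I$ on a subspace $E$ of dimension $j$, and as $LI$ on a subspace of dimension $D\ge2$ orthogonal to $E$. Condition on the component of $x$ orthogonal to both, and let $v<1$ be its squared norm. Then $\rho=\|x_E\|^2$ has density $\propto\rho^{j/2-1}h(\rho)$ on $(0,1-v)$, where
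\[
2(\log h)'(\rho)\ge L-\la-\frac{d-1}{1-v-\rho}.
\]
\end{lem}
\begin{proof}
For (i), under $\mathcal N(0,M^{-1})$ the variable $\|y\|^2$ has nonpositive covariance with any nonincreasing function of itself. For (ii), the Dirichlet law gives $h(\rho)=(1-v-\rho)^{D/2-1}e^{(L-\la)\rho/2}$.
\end{proof}

In both proofs below, $y$ denotes the first $n$ coordinates of a point of the sphere. We always stop the sampler after $q$ products, so that its transcript is defined even when $B$ is not admissible.

\begin{proof}[Proof of Theorem~\ref{t:mv}(c)]
Let $n=\lfloor c_1\Qa\rfloor$ for a small absolute constant $c_1$. We may assume $n\ge100$, since otherwise the claim is trivial for small $c$. Take
\[
B=\diag(aW,\ LI_{d-n-2},\ 0,\ 0),\qquad W\sim\mathcal W(n,n\pm2).
\]
Put $\rho_0=1/(2t_0)$ and $\rho_1=10^{-4}\rho_0$.

Fix a typical $W$, and let $y'$ be the projection of $y$ onto the range of $W$. Under $p$, the first $d-2$ coordinates have density $\propto e^{-x^\top Bx/2}$ on the unit ball. Integrating out everything but $y'$ puts us in the setting of Lemma~\ref{l:rad}(i). Using $1/t_0=(\ka-1)/L\ge\ka/(2L)$, we get
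\[
\E\|y'\|^2\le\Tr(aW)^+\le\frac{K^2n^2}{2L}\le\frac{K^2c_1^2}{t_0}\le\frac{\rho_1}{100}
\]
for small $c_1$. So $p(\|y'\|^2\le\rho_1)\ge0.99$. For the plus sign $y=y'$, and hence $p(\|y\|^2\le\rho_1)\ge0.99$.

For the minus sign, $E=\ker B$ has dimension $4$. Condition on $y'$ with $\|y'\|^2\le\rho_1$, and apply Lemma~\ref{l:rad}(ii). For $\rho\le\rho_0$, \eqref{e:ids} gives $2(\log h)'\ge L-(d-1)/(1-1/t_0)=-t_0$. Therefore $h(\rho/100)\le e^{1/4}h(\rho)$ on $[0,\rho_0]$, and a change of variables gives $\Pp(\rho\le\rho_0/100)\le e^{1/4}10^{-4}$. The fraction of $\rho$ that lies in the two-dimensional space $\ker W$ is uniform on $[0,1]$. Altogether,
\[
p(\|y\|^2\le\rho_1)\le0.01+e^{1/4}10^{-4}+0.01\le0.03 .
\]

Let $q=\lfloor n/100\rfloor$. Suppose a sampler with error $1/4$ uses at most $q/100$ products in expectation on every admissible matrix. Consider the event that it halts within $q$ products and its output has $\|y\|^2\le\rho_1$. This event has probability at least $0.99-0.25-0.01-0.01=0.72$ for the plus sign, and at most $0.03+0.25+0.01=0.29$ for the minus sign.

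By Lemma~\ref{l:query}, the two transcripts differ only through $q$ independent variables with laws $\chi^2_{m+4}$ and $\chi^2_m$ respectively, where $m\ge n/2$. The ratio of these two densities at $\xi$ is $\xi^2/(m(m+2))$. By Jensen's inequality, their Kullback--Leibler divergence is at most
\[
\log\frac{(m+4)(m+6)}{m(m+2)}\le\frac8m .
\]
Pinsker's inequality bounds the total variation distance between the transcripts by $\sqrt{8q/n}<0.3$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mv}(d)]
We will choose absolute constants $c_2$ (small), and then $K_1$ (large) and $c_3$ (small). It suffices to prove a lower bound of $\Omega(\ka^{3/2}/\sqrt d)$ when
\[
K_1\sqrt d\le\ka\le c_3d .
\]
Indeed, the admissible class grows with $\ka$, so we may replace $\ka$ by $\min\{\ka,c_3d\}$. If this minimum is below $K_1\sqrt d$, then $\Qe=O(\Qa)$ and part (c) applies.

In this range $t_0\le\ka/10$, so $L\ge d-1+0.9\ka$ and $d\le L\le2d$. Set
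\[
k=\Bigl\lfloor\frac{c_2\ka^2}d\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac k{2K}\sqrt{\frac d\ka}\Bigr\rfloor,\qquad q=\lfloor n/2\rfloor,\qquad\rho_0=\frac\ka{20d}.
\]
Taking $K_1$ large makes $k\ge2$, and taking $c_3$ small makes $n/k$ exceed any given constant. Also $n\le\ka\le d/2$ and $q=\Omega(\ka^{3/2}/\sqrt d)$. Let
\[
B=\diag(aW,LI_{d-n}),\qquad W\sim\mathcal W(n,n+k).
\]

\emph{For typical $W$, the block carries little mass.} Here $a\la_{\min}(W)\ge Lk^2/(K^2n^2)\ge4\ka$. The density of $y$ is proportional to
\[
e^{-y^\top(aW-2\ka I)y/2}\cdot(1-\|y\|^2)_+^{(d-n-2)/2}\,e^{(L-2\ka)\|y\|^2/2}.
\]
The product of the last two factors is nonincreasing in $\|y\|^2$, because $L-2\ka\le d-n-2$ by \eqref{e:ids}. Lemma~\ref{l:rad}(i) gives
\[
\E\|y\|^2\le2\Tr(aW)^{-1}\le\frac{2K^2n^2}{kL}\le\frac k{2\ka}\le10c_2\rho_0 .
\]
Thus $p(\|y\|^2\le\rho_0)\ge0.99$ if $c_2\le10^{-3}$.

\emph{One small eigenvalue forces mass into the block.} We claim that
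\begin{equation}\label{e:cond}
a\la_{\min}(W)\le\ka/4\quad\Longrightarrow\quad p(\|y\|^2\le\rho_0)\le4e^{-\ka^2/(100d)}.
\end{equation}
Apply Lemma~\ref{l:rad}(ii) with $E$ spanned by a bottom eigenvector of $W$. We may assume that the rest of $y$ has squared norm $v\le\rho_0$. For $\rho\le3\rho_0$ we then have $1-v-\rho\ge1-\ka/(5d)$, so
\[
2(\log h)'\ge L-\frac\ka4-(d-1)\Bigl(1+\frac\ka{4d}\Bigr)\ge0.4\ka .
\]
The probability of $[0,\rho_0]$ is therefore at most $e^{-0.2\ka\rho_0}/(\sqrt3-\sqrt2)$ times that of $[2\rho_0,3\rho_0]$. This proves \eqref{e:cond}.

\emph{The sampler cannot rule out such an eigenvalue.} Suppose an exact sampler uses at most $q/4$ products in expectation on every admissible matrix. Let $\mathcal E$ be the event that it halts within $q$ products and its output has $\|y\|^2\le\rho_0$. Then $\Pp(\mathcal E)\ge0.99(0.99-0.25)\ge1/2$.

Take $W'$ from Lemma~\ref{l:query}, and let $\mathcal F=\{a\la_{\min}(W')\le\ka/4\}$. This event is independent of $\mathcal E$. Since $n\ge\frac k{4K}\sqrt{d/\ka}$, we have $\ka/(4a)\ge k^2/(128Kn)$. The matrix $W'$ has dimension $n'\ge n/2$, so $2(k+1)(k+2)/(n'-3)\le24k^2/n$. Lemma~\ref{l:small} with $\beta=1/(3072K)$ now gives
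\[
\Pp(\mathcal F)\ge\tfrac12\beta^{(k+1)/2}\ge e^{-K'k},\qquad K'=\log(1/\beta).
\]

Choose $c_2\le1/(200K')$, and then $c_3$ so that $n\ge K'k+2$. By Lemma~\ref{l:known}, $B$ is inadmissible with probability at most $e^{-n}$. Hence
\[
\Pp(\mathcal E\cap\mathcal F\cap\{B\text{ admissible}\})\ge\tfrac12e^{-K'k}-e^{-n}\ge\tfrac14e^{-K'k}\ge\tfrac14e^{-\ka^2/(200d)}.
\]
On $\mathcal F$ we have $a\la_{\min}(W)\le\ka/4$. Conditioning on $W$, exactness and \eqref{e:cond} bound the same probability by $4e^{-\ka^2/(100d)}$. Since $\ka^2/d\ge K_1^2$, this is a contradiction for large $K_1$.
\end{proof}

\section{Conclusion}

Random ellipses give an exact Fisher--Bingham sampler whose acceptance probability is bounded below uniformly in the dimension and the parameters. For the Bingham distribution they also attain the exact and approximate matrix--vector complexities up to a factor $O(\log^3d)$ at constant accuracy. We have not optimized the absolute constants, and in moderate dimension the sampler of \cite{KGM} is likely to be faster when $b=0$.

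Some questions remain. One is to close the logarithmic gaps in Theorem~\ref{t:mv}, and another is to extend it to $b\neq0$. Finally, the proof of part (d) uses the fact that the sampler knows only an interval containing the spectrum. Does exact sampling become cheaper when $\la_{\max}(A)$ is given exactly?

\appendix

\section{Chebyshev and Wishart calculations}

For $0\le y\le1$, the Chebyshev polynomials satisfy
\begin{equation}\label{e:cheb}
T_q(1+y)\ge\tfrac12(1+\sqrt{2y})^q\ge\tfrac12e^{q\sqrt y/2}.
\end{equation}
Approximating $\mu^{-1/2}$ on an interval is standard. We include the construction because we also need a lower bound to the left of the interval.

\begin{lem}\label{l:poly}
There is a polynomial $f$ of degree less than $q=O(\sqrt\ka\log(1/\eta))$ that satisfies \eqref{e:f}. After $O(q^2)$ preprocessing, $f(H)v$ can be computed with $O(q)$ products and $O(qd)$ further operations.
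\end{lem}
\begin{proof}
Let $T(\mu)=T_q\bigl(\frac{2R+\tau-2\mu}{2R-\tau}\bigr)$. Since $2R/\tau=8\ka$, by \eqref{e:cheb} we can choose $q$ as stated with $T(0)\ge3/\eta$. Define
\[
f(\mu)=\frac1\pi\int_0^\infty\frac{1-T(\mu)/T(-y)}{\mu+y}\,\frac{dy}{\sqrt y}.
\]
The first fraction in the integrand is a polynomial in $\mu$ of degree $q-1$ with coefficients $O(1/(1+y))$, so $f$ is a polynomial. For $\mu>0$, the same integral without the term $T(\mu)/T(-y)$ equals $\mu^{-1/2}$. On $[\tau,2R]$ that term has absolute value at most $\eta/3$. Thus $|\sqrt\mu f(\mu)-1|\le\eta/3$ there, which gives \eqref{e:f} on this interval.

The polynomial $T$ is convex on $(-\infty,\tau]$. So the slope $(T(\mu)-T(-y))/(\mu+y)$ is nondecreasing in $\mu$ on that ray, and $f$ is nonincreasing there. Hence $f(\mu)\ge f(\tau)>0$ for $\mu\le\tau$.

Finally, $f$ interpolates $\mu^{-1/2}$ at the $q$ zeros of $T$. Its Chebyshev coefficients are given by a discrete cosine transform, and $f(H)v$ is computed by the three-term recurrence.
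\end{proof}

The next bounds are standard. The first follows from $\E\|G\|\le\sqrt n+\sqrt N$ and Gaussian concentration. For the other two, see \cite[Proposition 10.2]{HMT}.

\begin{lem}\label{l:known}
Let $2\le k\le n-2$ and $W\sim\mathcal W(n,n\pm k)$. Then $\Pp(\|W\|>15n)\le e^{-n}$ and $\E\Tr W^+\le n/(k-1)$. For the plus sign, $\E\,\la_{\min}(W)^{-1/2}\le e\sqrt{n+k}/k$.
\end{lem}

\begin{lem}\label{l:small}
Let $n\ge4$, $k\ge1$ and $W\sim\mathcal W(n,n+k)$. For $0<\beta\le1$,
\[
\Pp\Bigl(\la_{\min}(W)\le\beta\,\frac{2(k+1)(k+2)}{n-3}\Bigr)\ge\frac12\beta^{(k+1)/2}.
\]
\end{lem}
\begin{proof}
Let $g^\top$ be the first row of $G$, let $G_2$ consist of the other rows, and put $W_2=G_2G_2^\top$. Take the test vector $v=(1,-u)$ with $u=W_2^{-1}G_2g$. Then $v^\top Wv$ is the squared distance from $g$ to the row space of $G_2$. It has law $\chi^2_{k+1}$ and is independent of $u$.

Given $G_2$, we have $u\sim\mathcal N(0,W_2^{-1})$. For any fixed unit vector $z$, the variable $1/(z^\top W_2^{-1}z)$ has law $\chi^2_{k+2}$ \cite[Section 3.2]{Mui}. Thus $\|u\|^2$ is distributed as a ratio $\chi^2_{n-1}/\chi^2_{k+2}$ of independent variables, and
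\[
\E\la_{\min}(W)\le\E\frac{v^\top Wv}{\|u\|^2}=\frac{(k+1)(k+2)}{n-3}.
\]
Markov's inequality gives the case $\beta=1$.

The eigenvalues of $W$ have joint density $\propto\prod_i\la_i^{(k-1)/2}e^{-\la_i/2}\prod_{i<j}|\la_i-\la_j|$ \cite[Section 3.2]{Mui}. Integrating out all but the smallest shows that $\la_{\min}$ has density $\la^{(k-1)/2}$ times a nonincreasing function of $\la$. A change of variables then gives $\Pp(\la_{\min}\le\beta x)\ge\beta^{(k+1)/2}\,\Pp(\la_{\min}\le x)$ for all $x>0$.
\end{proof}

\end{document}
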